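# On the range of the algorithmic characterization of P-matricity: piecewise affine equations

Claude

*Autonomous unpublished manuscript*

Ben Gharbia and Gilbert have proved that, among nondegenerate matrices, the **P**-matrices are those for which the Newton-min algorithm has no 2-cycle for any right-hand side. Equivalently, a map with an invertible affine piece on each orthant is a homeomorphism exactly when Newton's method has no 2-cycle. We determine all the finite triangulations of $\mathbb R^n$ that can replace the orthants in this statement. Up to an affine change of variables, they are the normal fans of products of simplices, which correspond to the vertical complementarity problem of Cottle and Dantzig. Every other triangulation carries a homeomorphism with a 2-cycle that does not depend on how ties are broken. For an arbitrary piecewise affine map with invertible pieces, the absence of 2-cycles still forces an odd number of solutions for every right-hand side. It forces a single solution if at most six cells meet along each face of codimension two. Both conclusions are sharp: for every odd $d\ge3$, there is a planar map with $2d+1$ pieces that is $d$-to-one off the origin and on which Newton's method always finds a solution within three iterations.

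**Keywords:** branching number, Newton-min algorithm, **P**-matrix, piecewise affine homeomorphism, simplicial fan, topological degree, vertical linear complementarity problem.

**AMS Subject Classification:** 47H11, 49M15, 52B11, 65K15, 90C33.

**Table of contents**

1. Introduction
2. Consequences of the absence of 2-cycles
3. Product fans
4. The triangulations on which the characterization holds
5. Simply switched maps

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$, the linear complementarity problem $0\le x\perp(Mx+q)\ge0$ is uniquely solvable for all $q$ exactly when $M$ is a **P**-matrix, that is, has positive principal minors [10; 1958]. Assuming that no principal minor vanishes, Ben Gharbia and Gilbert [2; 2013], [3; theorem 4.2] showed that this is also equivalent to the absence, for all $q$, of a cycle of the Newton-min algorithm between two distinct points. They deduced that convergence for all $q$ and all starting points implies **P**-matricity [3; corollary 4.3]. The converse of this corollary holds for $n\le2$ only [1; 2012].

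With $z=Mx+q-x$, the problem becomes
$$\max(z,0)+M\min(z,0)=q,\tag{1.1}$$
and the Newton-min algorithm becomes Newton's method for (1.1). The statements above therefore make sense for any piecewise affine equation. This paper asks how far they remain true.

We write $[\![1,n]\!]:=\{1,\dots,n\}$ and denote the unit vectors by $e^i$. A *subdivision* $\Sigma$ of $\mathbb R^n$ is a finite family of $n$-dimensional convex polyhedra, called *cells*, that cover $\mathbb R^n$ and meet pairwise in common faces (possibly empty). Its *branching number* is the largest number of cells sharing a face of dimension $n-2$, or zero if there is no such face.

**Definition 1.1 (piecewise affine map, selector)** We denote by $\mathcal A(\Sigma)$ the set of maps $F:\mathbb R^n\to\mathbb R^n$ that coincide on each cell $C$ with an affine map $F_C$. Such a map is *nondegenerate* if every $F_C$ is invertible. A *selector* assigns to each point $z$ a cell $\mathcal C(z)$ containing it. □

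These maps are continuous, so a bijective one is a nondegenerate homeomorphism. For a nondegenerate $F$, Newton's method for $F(z)=b$ moves from $z$ to
$$z_+:=F_{\mathcal C(z)}^{-1}(b).$$
The iteration is invariant under affine changes of variables in the source and in the target. Two distinct points $z,z'$ form a *2-cycle* for some $b$ if and only if
$$F_{\mathcal C(z)}(z')=F_{\mathcal C(z')}(z).\tag{1.2}$$
A cycle is *strict* if its points are interior to cells. A strict cycle occurs for every selector and survives small perturbations of $F\in\mathcal A(\Sigma)$ and $b$. Since [3] shows that ties require care, we prove all positive results for an arbitrary fixed selector, and all our examples of cycles are strict.

We compare three properties of a nondegenerate $F$.

- **(H)** $F$ is a homeomorphism of $\mathbb R^n$.
- **(N)** Newton's method has no 2-cycle, for any $b$.
- **(T)** Newton's method reaches a solution in finitely many iterations, for any $b$ and any starting point.

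Solutions are fixed points, so (T) implies (N). On the orthants, the results quoted above say that (H) ⇔ (N), and that (H) ⇔ (T) holds for all nondegenerate maps exactly when $n\le2$.

Every subdivision can be refined into a triangulation, possibly with unbounded simplices. Our main result, theorem 4.4, says that (H) ⇔ (N) holds for all nondegenerate maps on a triangulation if and only if the triangulation is affinely a *product fan* (definition 3.1). The equation is then a vertical linear complementarity problem [4; 1970]. The equivalence (H) ⇔ (T) holds if and only if, in addition, the product has at most two factors.

The implication (N) ⇒ (H) reaches much further. By theorem 2.2, it holds whenever the branching number is at most six. It also holds for every *simply switched* map, meaning a map of the form
$$F(z)=c+Az+B\,|\ell(z)|,\qquad \ell:\mathbb R^n\to\mathbb R^m\ \text{affine}.\tag{1.3}$$
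In general, (N) forces an odd number of solutions. Every odd number occurs, even under (T), and seven cells suffice to lose uniqueness (counter-example 2.3).

Classical criteria for (H) start from *coherent orientation*, which means that the determinants of all pieces have the same nonzero sign. This is sufficient under a local independence condition on the switching hyperplanes [11; 1980], or when the branching number is at most four [8; 1987]. See [9] for the approach by degree. On the algorithmic side, 2-cycles of Newton's method on S-shaped functions of one variable are folklore. Griewank, Bernt, Radons, and Streubel [7; 2015] give contraction conditions ensuring both convergence and uniqueness, examples of cycling, and planar "rosette" maps that wind several times around the origin. Counter-example 2.3 is a particular rosette; what is new is the behavior of Newton's method on it. We know of no earlier determination of the triangulations on which (H) ⇔ (N) holds.

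Section 2 deals with (N) ⇒ (H). Section 3 treats product fans, and section 4 excludes all other triangulations. Section 5 gives the analogous classification for the maps (1.3).

## 2 Consequences of the absence of 2-cycles

Let $F\in\mathcal A(\Sigma)$ be nondegenerate. It is proper and has finite fibers. Near any point $z_0$,
$$F(z_0+u)=F(z_0)+H(u),$$
where $H=F'(z_0;\cdot)$ is continuous, positively homogeneous, and vanishes only at $0$. The *index* $\operatorname{ind}(z_0)$ is the Brouwer degree of $H$ on the unit ball with respect to $0$. We use three standard facts.

- The number $\deg F=\sum_{z\in F^{-1}(b)}\operatorname{ind}(z)$ does not depend on $b$ [5; chapter 1].
- An odd continuous map that does not vanish on the unit sphere has odd degree on the unit ball (Borsuk's theorem [5; chapter 1]).
- For any finite partition of $\mathbb R^n$ into nonempty relatively open convex polyhedra $Q$, one has $\sum_Q(-1)^{\dim Q}=(-1)^n$ (Euler's relation [6; chapter 4]).

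**Lemma 2.1 (odd indices)** *Suppose that $F$ is nondegenerate and satisfies* (N). *Then, at every $z_0$, the map $u\mapsto H(u)-H(-u)$ vanishes only at $0$ and has degree $\operatorname{ind}(z_0)$. In particular, $\operatorname{ind}(z_0)$ is odd.*

PROOF. Suppose that $H(-u)=tH(u)$ for some $u\neq0$ and $t>0$. Put $z:=z_0+\varepsilon u$ and $z':=z_0-\varepsilon tu$. For small $\varepsilon>0$, every cell containing $z$ or $z'$ contains $z_0$. Hence $F_{\mathcal C(z)}$ agrees with $F$ at $z_0$ and $z$, and $F_{\mathcal C(z')}$ agrees with $F$ at $z_0$ and $z'$. Extrapolating along the line through these points gives
$$F_{\mathcal C(z)}(z')=F(z_0)-\varepsilon tH(u),\qquad F_{\mathcal C(z')}(z)=F(z_0)-\varepsilon H(-u).$$
These values are equal, which contradicts (N) by (1.2).

Therefore the homotopy $H(u)-sH(-u)$, $s\in[0,1]$, does not vanish for $u\ne0$. It joins $H$ to the odd map in the statement. □

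**Theorem 2.2 (parity and uniqueness)** *Let $\Sigma$ be any subdivision, and let $F\in\mathcal A(\Sigma)$ be nondegenerate and satisfy* (N). *Then*

1) *$F$ is coherently oriented and, for every $b$, the equation $F(z)=b$ has an odd number of solutions,*
2) *if $F$ is simply switched, it is a homeomorphism,*
3) *if the branching number of $\Sigma$ is at most six, $F$ is a homeomorphism.*

PROOF. 1) Let $z_0$ be in the relative interior of a facet common to two cells. If the two determinants had opposite signs, $H$ would map $\mathbb R^n$ into a half-space and $\operatorname{ind}(z_0)$ would vanish, contradicting lemma 2.1. Any two cells are joined by a chain of cells sharing facets, so $F$ is coherently oriented.

After a reflection of the target, we may assume that all determinants are positive. Then $\operatorname{ind}(z_0)$ is the number of preimages under $H$ of a generic vector. Being odd, it is at least one.

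Let $\nu(b):=|F^{-1}(b)|$. By lemma 2.1, $\nu(b)\equiv\deg F\pmod 2$ for all $b$. The facet hyperplanes of the polyhedra $F(C)$, $C\in\Sigma$, partition $\mathbb R^n$ into relatively open polyhedra $Q$. For each face $\sigma$ of a cell, the cell itself included, $F$ maps the relative interior $\operatorname{ri}\sigma$ affinely and bijectively onto a union of sets $Q$. Hence $\nu$ has a constant value $\nu_Q$ on each $Q$. The nonempty sets $\operatorname{ri}\sigma\cap F^{-1}(Q)$ partition $\mathbb R^n$ and provide $\nu_Q$ affine copies of each $Q$. Euler's relation, applied to both partitions, gives
$$\sum_Q\nu_Q(-1)^{\dim Q}=(-1)^n=\sum_Q(-1)^{\dim Q}.\tag{2.1}$$
So the numbers $\nu_Q$ cannot all be even. Having the same parity, they are all odd.

2) For a map (1.3), $H$ is the sum of a linear map $L$ and an even map, so $H(u)-H(-u)=2Lu$. By lemma 2.1, $L$ is invertible and $|\operatorname{ind}(z_0)|=1$. Thus all indices equal one and $\nu$ is the constant $\deg F$. By (2.1), this constant is one.

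3) The index is one in the interior of a cell and in the relative interior of a facet, since $H$ is bijective there. Let $z_0$ be in the relative interior of a face of dimension $n-2$, shared by $m\le6$ cells. The map $H$ sends the tangent cones of these cells onto $m$ wedges with a common edge of dimension $n-2$, each of angle less than $\pi$. A generic vector lies in exactly $\operatorname{ind}(z_0)$ of the wedges. Adding the angles gives $2\pi\operatorname{ind}(z_0)<6\pi$. The index is odd, so it equals one.

We conclude with the usual covering argument (compare [11, 8]). A point of index one has a neighborhood on which $F$ is injective, because the indices of the nearby preimages of a nearby value are positive and add up to one. Hence $F$ is a local homeomorphism outside the union $Z$ of the faces of dimension at most $n-3$. Being proper, it restricts to a covering
$$\mathbb R^n\setminus F^{-1}(F(Z))\ \to\ \mathbb R^n\setminus F(Z).$$
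Both removed sets are finite unions of polyhedra of codimension at least three. The first space is therefore connected and the second is simply connected. The covering has one sheet, so $\deg F=1$. Since all indices are positive, $F$ is bijective. □

The next example shows that "odd" in point 1 cannot be improved and that "six" in point 3 cannot be increased, even if (N) is strengthened to (T).

**Counter-example 2.3 (termination without uniqueness)** *For every odd $d\ge3$, there is a nondegenerate map of the plane, linear on each of $2d+1$ sectors, such that every $b\neq0$ has exactly $d$ preimages. For every selector, every $b$, and every starting point, Newton's method reaches a solution in at most three iterations.*

PROOF. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\alpha:=\frac{\pi}{2d+1},\qquad\gamma:=d\alpha,\qquad\text{so that}\quad 2\gamma+\alpha=\pi.$$
For $j$ modulo $2d+1$, let $S_j$ be the sector of arguments $[(2j-1)\alpha,(2j+1)\alpha]$. Let $F$ be real-linear on each $S_j$, with
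$$F\big(e^{\mathrm i(2j+1)\alpha}\big)=e^{\mathrm i(2j+1)\gamma}.$$
Thus $F$ sends the regular $(2d+1)$-gon onto a regular star polygon. It maps $S_j$ bijectively onto the sector of arguments $[(2j-1)\gamma,(2j+1)\gamma]$, whose angle is $2\gamma<\pi$. These $2d+1$ intervals are consecutive and have total length $2\pi d$. Hence every $b\ne0$ has $d$ preimages.

If $b=0$, one iteration suffices. Let $b\neq0$. When $S_k$ is the selected sector, call $\beta:=\arg b-2k\gamma$, taken in $[-\pi,\pi]$ modulo $2\pi$, the *offset*. We allow any choice of sector at a tie. Since $F(e^{2\mathrm i\alpha}z)=e^{2\mathrm i\gamma}F(z)$ and $F(\bar z)=\overline{F(z)}$, we may then assume at each step that $k=0$ and $\beta\in[0,\pi]$.

The piece $F_{S_0}$ is the positive diagonal matrix $\operatorname{diag}(\cos\gamma/\cos\alpha,\ \sin\gamma/\sin\alpha)$. It acts increasingly on the arguments in $[0,\pi]$, and it sends $\alpha$ to $\gamma$ and $\pi-\alpha$ to $\pi-\gamma=\gamma+\alpha$. If the next selected sector is $S_j$, the next offset is
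$$\beta_+\equiv\beta-2j\gamma=\beta+j\alpha-j\pi\pmod{2\pi}.$$
There are three cases.

- (a) $\beta\in[0,\gamma]$. The next iterate lies in $S_0$, so it is a solution.
- (b) $\beta\in[\pi-\gamma,\pi]$. The next iterate has its argument in $[\pi-\alpha,\pi]$. The selected sector is $S_d$, or possibly its mirror image $S_{-d}$ when $\beta=\pi$, which is equivalent by symmetry. As $d$ is odd, $\beta_+=\beta+\gamma-\pi\in[0,\gamma]$. Case (a) applies next.
- (c) $\beta\in(\gamma,\gamma+\alpha)$. The next iterate has its argument in $(\alpha,\pi-\alpha)$, so $1\le j\le d$. If $j$ is odd, then $\beta_+=\beta+j\alpha-\pi\in(-\gamma,0)$, and case (a) applies next after reflection. If $j$ is even, then $2\le j\le d-1$ and $\beta_+=\beta+j\alpha\in(\gamma+2\alpha,2\gamma)$, so case (b) applies next.

At most three iterations are therefore needed. □

For $d=3$, the example has seven cells. Its product with the identity gives an example in every dimension $n\ge2$, so the analogue of [3; corollary 4.3] fails for general piecewise affine maps.

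The example also limits point 2 of theorem 2.2. Its components are linear combinations of the hat functions of the rays, and each hat function has the form $\max(0,\min(\ell,\ell'))$ with $\ell,\ell'$ linear. Hence point 2 fails as soon as absolute values may be nested once.

## 3 Product fans

**Definition 3.1 (product fan)** Partition $[\![1,n]\!]$ into nonempty *blocks* $K_1,\dots,K_p$ and define $\mu:\mathbb R^n\to\mathbb R^p$ by
$$\mu_j(z):=\min\big(\{0\}\cup\{z_i:i\in K_j\}\big).$$
A cell of the *product fan* $\Pi$ is obtained by prescribing, for each $j$, a term that attains this minimum. □

This is the normal fan of a product of $p$ simplices. Put $g^j:=-\sum_{i\in K_j}e^i$. The cells are the cones generated by all but one vector of each group $\{e^i:i\in K_j\}\cup\{g^j\}$. A face of dimension $n-2$ omits two more vectors. It lies in three cells if they come from the same group, and in four otherwise. So the branching number of $\Pi$ is at most four. For $p=n$, the cells are the orthants.

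A scalar function that is affine on the cells of $\Pi$ is determined by its values at $0$ and at the $n+p$ generators. The $n+p+1$ functions $1$, $z_i$, $\mu_j$ are linearly independent. Hence $\mathcal A(\Pi)$ consists of the maps
$$F(z)=c+Az+B\mu(z).\tag{3.1}$$
We denote by $\mu_C$ the linear map that agrees with $\mu$ on the cell $C$. Note that $\mu\le\mu_C$ everywhere.

Let $F$ be nondegenerate. Then $A$, its linear part on $\mathbb R^n_+$, is invertible. Let $E\in\mathbb R^{n\times p}$ have the entries $E_{ij}=1$ for $i\in K_j$ and $0$ otherwise. For $x\in\mathbb R^p$, put
$$q:=A^{-1}(b-c),\qquad N:=E+A^{-1}B,\qquad z(x):=q+A^{-1}Bx,$$
$$\Phi_j(x):=x_j+\mu_j(z(x))=\min\big(\{x_j\}\cup\{(Nx+q)_i:i\in K_j\}\big).\tag{3.2}$$
The maps $x\mapsto z(x)$ and $z\mapsto-\mu(z)$ are inverse bijections between the solutions of $\Phi(x)=0$ and those of $F(z)=b$. The equation $\Phi(x)=0$ is the vertical linear complementarity problem of [4].

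The algorithms also correspond. The Newton iterate computed from a cell $C$ is $z_+=z(x_+)$, where $x_+:=-\mu_C(z_+)$. Thus $x_+$ annihilates the $p$ terms of (3.2) prescribed by $C$. If the current point is $z(x)$, these terms attain the minima at $x$. This is the Newton-min iteration.

The next lemma is a form of the nonsingularity condition known for vertical problems as the row $\mathcal W$-property [12; 1995].

**Lemma 3.2 (a test of noninjectivity)** *Suppose that $u\ne0$ and $\delta\in\mathbb R^p$ satisfy $Au+B\delta=0$ and $\delta_j\in\operatorname{conv}(\{0\}\cup\{u_i:i\in K_j\})$ for all $j$. Then the map* (3.1) *is not injective.*

PROOF. The continuous function $\xi\mapsto\mu_j(\xi+u)-\mu_j(\xi)$ depends only on $\xi_{K_j}$. It equals $0$ when all these components are large, and it equals $u_i$ at $\xi=-te^i$ for $i\in K_j$ and large $t$. So it takes the value $\delta_j$. Since the blocks are disjoint, a single $\xi$ achieves this for all $j$. Then $F(\xi+u)-F(\xi)=Au+B\delta=0$. □

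**Proposition 3.3 (vertical complementarity problems)** *Let $\Pi$ be a product fan with $p$ blocks.*

1) *For every nondegenerate $F\in\mathcal A(\Pi)$,* (H) *and* (N) *are equivalent.*
2) *If $p\le2$, they are also equivalent to* (T).
3) *If $p\ge3$, some homeomorphism in $\mathcal A(\Pi)$ has a strict cycle of length three.*

PROOF. 1) [(N) ⇒ (H)] This is point 3 of theorem 2.2.

[(H) ⇒ (N)] Let $z,z'$ be a 2-cycle. Put $C:=\mathcal C(z)$, $D:=\mathcal C(z')$, $u:=z'-z$, and $\delta:=\mu_C(z')-\mu_D(z)$. Then (1.2) reads $Au+B\delta=0$. From $\mu_C(z')\ge\mu(z')=\mu_D(z')$ and $\mu_D(z)\ge\mu(z)=\mu_C(z)$, we get
$$\mu_D(u)\le\delta\le\mu_C(u).$$
The $j$th components of both bounds belong to $\{0\}\cup\{u_i:i\in K_j\}$. By lemma 3.2, $F$ is not injective.

2) Only (H) ⇒ (T) needs a proof. Let $R_j\subset\mathbb R^p$ be the convex hull of the gradients of the terms of $\Phi_j$ in (3.2).

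We claim that any vectors $\rho_j\in R_j$, $j\in[\![1,p]\!]$, are linearly independent. Otherwise, some $y\neq0$ is orthogonal to all of them. Put $u:=A^{-1}By$ and $\delta:=-y$, so that $Au+B\delta=0$. Since $(Ny)_i=y_j+u_i$ for $i\in K_j$, the relation $\rho_j^\top y=0$ gives $\delta_j\in\operatorname{conv}(\{0\}\cup\{u_i:i\in K_j\})$. In particular $u\ne0$, and lemma 3.2 contradicts (H).

Next we find a vector $a$ that, for every choice of the $\rho_j\in R_j$, is a combination of them with positive coefficients. If $p=1$, the interval $R_1$ contains $1$ but not $0$, and we take $a=1$. If $p=2$, the claim shows that $0\notin\operatorname{conv}(R_1\cup-R_2)$. Hence some linear form $\varphi$ is positive on $R_1$ and negative on $R_2$. The vector
$$-\varphi(\rho_2)\,\rho_1+\varphi(\rho_1)\,\rho_2$$
is a nonzero element of the line $\ker\varphi$. As $R_1\times R_2$ is connected, it stays on one open half-line, and we take $a$ on that half-line.

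After the first iteration, each iterate has the form $z(x)$ with $\Phi(x)\le0$, because one term of each minimum vanishes. If $\rho_j$ is the gradient of the term selected at $x$, then $\rho_j^\top(x_+-x)=-\Phi_j(x)\ge0$. Therefore $a^\top x_+>a^\top x$ unless $\Phi(x)=0$. Each cell yields a single $x_+$, so the method terminates.

3) We embed the circulant example of [1]. Consider the **P**-matrix
$$M:=\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix}\oplus I_{p-3},$$
and take $c=0$, $A=I$, and $B=E(M-I)$. Then $\Phi(x)=\min(x,Mx+\tilde q)$ with $\tilde q_j=\min_{i\in K_j}b_i$. This map has a unique zero for every $b$, so $F$ is a homeomorphism.

In each block, set one component of $b$ equal to $1$ and the others equal to $2$. At $x=-e^1$, we have $Mx+\tilde q=(0,-1,1,\dots,1)$. Each minimum in (3.2) is attained by a single term, and $x_+=-e^2$. By cyclic symmetry, the points $z(-e^1)$, $z(-e^2)$, $z(-e^3)$ form a strict cycle. They are distinct, being interior to different cells. □

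## 4 The triangulations on which the characterization holds

A *simplicial fan* is a finite family of cones, each generated by linearly independent vectors, that meet pairwise in common faces. It is *complete* if it covers the space. A *triangulation* of $\mathbb R^n$ is the section by $\mathbb R^n\times\{1\}$ of a simplicial fan whose union is $\mathbb R^n\times\mathbb R_+$.

We fix one generator on each ray of that fan. It is either $(v,1)$, where $v$ is a *vertex*, or $(r,0)$, where $r$ is a *direction*. A point of a cell is written uniquely in terms of the vertices and directions of that cell:
$$z=\sum_v\alpha_v\,v+\sum_r\beta_r\,r,\qquad\alpha\ge0,\quad\beta\ge0,\quad\sum_v\alpha_v=1.\tag{4.1}$$
Given numbers $\lambda_r>0$, the *rescaling* that replaces each $\beta_r$ by $\lambda_r\beta_r$ belongs to $\mathcal A(\Sigma)$. It is a homeomorphism that maps each cell onto itself.

The first lemma extends the S-shaped example of one variable.

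**Lemma 4.1 (a single vertex)** *If a triangulation $\Sigma$ has more than one vertex, some homeomorphism in $\mathcal A(\Sigma)$ has a strict 2-cycle.*

PROOF. The faces lying in $\mathbb R^n\times\{0\}$ form a complete simplicial fan of $\mathbb R^n$. For each $n$-dimensional cone $K$ of this fan, $\Sigma$ has a cell $v_K+K$. If all the $v_K$ were equal, these cells would cover $\mathbb R^n$ and $\Sigma$ would have a single vertex. Hence there are two cones $K$ and $L$, with a common facet $\tau$, such that $v:=v_K$ differs from $w:=v_L$.

Let $\varphi\neq0$ be a linear form that is nonpositive on $K$ and nonnegative on $L$. Its kernel is $\operatorname{span}\tau$, and
$$\operatorname{int}L-\operatorname{int}K=\{\varphi>0\}.$$
If $\varphi(w-v)<0$, the distinct cells $v+K$ and $w+L$ would have a common interior point. If $\varphi(w-v)=0$, the relative interiors of the faces $v+\tau$ and $w+\tau$ would meet, so these faces would coincide and $v$ would equal $w$. Therefore $\varphi(w-v)>0$, and we can write $w-v=l-k$ with $l\in\operatorname{int}L$ and $k\in\operatorname{int}K$.

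Let $F$ be the rescaling with all $\lambda_r=\lambda$, and let $b:=v+l=w+k$. On $v+K$, one has $F(z)=v+\lambda(z-v)$, so the Newton iterate computed from this cell is $v+l/\lambda$. The one computed from $w+L$ is $w+k/\lambda$. For small $\lambda>0$, the first point is interior to $w+L$ and the second is interior to $v+K$. □

A triangulation with a single vertex is a translate of a complete simplicial fan. Let $\tau$ be a face of dimension $n-2$ of such a fan, and denote by $\bar z$ the class of $z$ in the plane $\mathbb R^n/\operatorname{span}\tau$. The cells containing $\tau$ are
$$\tau+\operatorname{cone}(r_i,r_{i+1}),\qquad i\in\mathbb Z/m\mathbb Z,$$
where $m\ge3$ and $\bar r_0,\dots,\bar r_{m-1}$ go once counterclockwise around the origin. We call $\tau$ *triangular* if $m=3$. We call it *rectangular* if $m=4$ and each $\bar r_{i+2}$ is a negative multiple of $\bar r_i$.

**Lemma 4.2 (faces of codimension two)** *If a complete simplicial fan $\Sigma$ has a face $\tau$ of dimension $n-2$ that is neither triangular nor rectangular, some homeomorphism in $\mathcal A(\Sigma)$ has a strict 2-cycle.*

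PROOF. Let $\omega_i$ be the sum of the angles of the two planar sectors adjacent to $\bar r_i$. The $\omega_i$ add up to $4\pi$. Since $m\ge4$ and $\tau$ is not rectangular, one of them is less than $\pi$, say $\omega_1$. Then
$$\bar r_1=\alpha\bar r_0+\beta\bar r_2,\qquad\alpha,\beta>0.\tag{4.2}$$
The cycle will alternate between $C:=\tau+\operatorname{cone}(r_0,r_1)$ and $D:=\tau+\operatorname{cone}(r_2,r_3)$. The generators $r_0,\dots,r_3$ are distinct.

Choose $s\in\operatorname{int}\operatorname{cone}(\bar r_0,\bar r_1)$ close to $\bar r_1$, and $s'\in\operatorname{int}\operatorname{cone}(\bar r_2,\bar r_3)$ close to $\bar r_2$. Write
$$s'=a_0\bar r_0+a_1\bar r_1,\qquad -s=a_2\bar r_2+a_3\bar r_3.\tag{4.3}$$
By (4.2), $a_0<0<a_1$.

We first construct a positively homogeneous homeomorphism $G\in\mathcal A(\Sigma)$, equal to the identity on $\tau$, whose values $f_i:=G(r_i)$ satisfy a relation
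$$\sum_{i=0}^3\gamma_i\bar f_i=0\qquad\text{with }\gamma_ia_i>0\text{ for all }i.\tag{4.4}$$

- *Case $\omega_2<\pi$.* Here $\bar r_2$ is a positive combination of $\bar r_1$ and $\bar r_3$. Since $s$ is close to $\bar r_1$, we get $a_2<0<a_3$. The vector $\bar r_1+\bar r_2$ is interior both to $\operatorname{cone}(\bar r_1,\bar r_3)$ and to $\operatorname{cone}(\bar r_0,\bar r_2)$. Subtracting its two expressions gives a relation with the signs $(-,+,-,+)$. We take for $G$ the identity.

- *Case $\omega_2\ge\pi$.* Together with $\omega_1<\pi$, this gives $-\operatorname{cone}(\bar r_0,\bar r_1)\subset\operatorname{cone}(\bar r_2,\bar r_3)$. Hence $a_2,a_3>0$, and $-\bar r_1=\alpha'\bar r_2+\beta'\bar r_3$ with $\alpha'\ge0$ and $\beta'>0$. Let $h$ be the function, linear on each cell, that equals $1$ at $r_3$ and $0$ at all other generators of $\Sigma$. It is Lipschitz continuous, so $G(z):=z+\varepsilon h(z)r_0$ is a homeomorphism for small $\varepsilon>0$. Now $f_3=r_3+\varepsilon r_0$, and $f_i=r_i$ for $i\le2$. Using (4.2), we have for every $\eta$
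$$(\eta\alpha-\varepsilon\beta')\bar f_0+(1-\eta)\bar f_1+(\alpha'+\eta\beta)\bar f_2+\beta'\bar f_3=0.$$
For small $\eta>0$, the signs are $(-,+,+,+)$, as required.

Let $F:=G\circ\Lambda$, where $\Lambda$ is the rescaling that multiplies $r_i$ by $\gamma_i/a_i$ for $i=0,\dots,3$ and fixes the other generators. It is a homeomorphism in $\mathcal A(\Sigma)$. Its pieces $F_C$ and $F_D$ are linear and equal to the identity on $\operatorname{span}\tau$.

Take any $z,z'$ with $\bar z=s$ and $\bar z'=s'$. By (4.3) and (4.4),
$$F_C(z')-F_D(z)\in\sum_{i=0}^3\gamma_if_i+\operatorname{span}\tau=\operatorname{span}\tau.$$
Subtracting this vector from $z'$ yields $F_C(z')=F_D(z)$. Finally, add to both $z$ and $z'$ the same large multiple of the sum of the generators of $\tau$. The equality is preserved, and now $z\in\operatorname{int}C$ and $z'\in\operatorname{int}D$. By (1.2), this is a strict 2-cycle. □

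A simple polytope whose two-dimensional faces are triangles or quadrilaterals is combinatorially a product of simplices [13, 14]. We need a linear version for fans that are not assumed to come from a polytope. The propagation step below is of the same kind as in [14; theorem 3.1].

**Lemma 4.3 (recognition of product fans)** *A complete simplicial fan $\Sigma$ whose faces of dimension $n-2$ are all triangular or rectangular is the image of a product fan under a linear bijection.*

PROOF. The case $n=1$ is clear. Let $n\ge2$ and choose coordinates in which $\mathbb R^n_+$ is a cell. Let $\rho^i$ be the generator that replaces $e^i$ in the neighboring cell across $\{z_i=0\}$, so that $\rho^i_i<0$.

For $i\ne l$, the generators $\rho^i,e^l,e^i,\rho^l$ are consecutive around the face $\mathbb R^n_+\cap\{z_i=z_l=0\}$. If this face is triangular, then $\rho^i=\rho^l$. If it is rectangular, then $\rho^i_l=0$. Define the blocks $K_j$ as the classes of the relation $\rho^i=\rho^l$. The generator attached to $K_j$ is negative on $K_j$ and zero elsewhere. After a positive scaling of the coordinates, it is $g^j$.

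Let $\Pi$ be the product fan with these blocks. Call a cell of $\Pi$ *good* if it and its $n$ neighbors in $\Pi$ are cells of $\Sigma$. We have just shown that $\mathbb R^n_+$ is good.

Let $C$ be good, let $C'$ be a neighbor of $C$ in $\Pi$, and let $C''\neq C$ be a neighbor of $C'$ in $\Pi$. The face $\tau:=C\cap C'\cap C''$ has dimension $n-2$.

- If $\tau$ lies in three cells of $\Pi$, then $C''$ is a neighbor of $C$, so $C''\in\Sigma$.
- If $\tau$ lies in four cells of $\Pi$, the three other than $C''$ are $C$ and two of its neighbors. They belong to $\Sigma$ and involve four distinct generators outside $\tau$. As $\Sigma$ has at most four cells around $\tau$, its remaining cell is generated by $\tau$ and the first and last of these generators. That cell is $C''$.

Hence $C'$ is good. By connectedness, all cells of $\Pi$ belong to $\Sigma$. They cover $\mathbb R^n$, so $\Sigma=\Pi$. □

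**Theorem 4.4 (range of the characterization)** *Let $\Sigma$ be a triangulation of $\mathbb R^n$, with any selector. The following conditions are equivalent:*

- (i) (H) ⇔ (N) *for every nondegenerate $F\in\mathcal A(\Sigma)$,*
- (ii) *no homeomorphism in $\mathcal A(\Sigma)$ has a strict 2-cycle,*
- (iii) *$\Sigma$ is the image of a product fan under an affine bijection.*

PROOF. [(i) ⇒ (ii)] A strict 2-cycle is a 2-cycle for every selector.

[(ii) ⇒ (iii)] By lemma 4.1, $\Sigma$ is a translate of a complete simplicial fan. By lemma 4.2, all faces of dimension $n-2$ of that fan are triangular or rectangular. Lemma 4.3 then applies.

[(iii) ⇒ (i)] This follows from point 1 of proposition 3.3 and affine invariance. □

**Corollary 4.5 (characterization by convergence)** *On a triangulation $\Sigma$, with any selector,* (H) ⇔ (T) *holds for every nondegenerate $F\in\mathcal A(\Sigma)$ if and only if $\Sigma$ is the image under an affine bijection of a product fan with at most two blocks.*

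PROOF. Sufficiency is point 2 of proposition 3.3. On any other triangulation, some homeomorphism has a strict cycle of length two or three, by theorem 4.4 or by point 3 of proposition 3.3. □

Condition (iii) is not combinatorial, and it can be destroyed by an arbitrarily small deformation of the orthants.

**Counter-example 4.6 (one tilted half-axis)** Consider the planar fan generated by $r_0=(1,0)$, $r_1=(0,1)$, $r_2=(-1,1)$, and $r_3=(0,-1)$. Let $F$ be linear on its four cells and send these generators to
$$f_0=(1,0),\quad f_1=(0,2),\quad f_2=(-2,0),\quad f_3=(2,-1).$$
The $f_i$ go once counterclockwise around the origin, by angles less than $\pi$, so $F$ is a homeomorphism. Take
$$z=r_0+r_1=-r_2-2r_3,\qquad z'=2r_2+r_3=-2r_0+r_1.$$
Since $-2f_0+f_1=-f_2-2f_3=(-2,2)$, these points form a strict 2-cycle for $b=(-2,2)$. Scaling the second coordinate transports the example to the fan with $r_2=(-1,t)$, for any $t>0$. At $t=0$, this fan consists of the four quadrants, on which every homeomorphism satisfies (T). □

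## 5 Simply switched maps

Another way to enlarge the class (1.1) is to keep absolute values as the only nonlinearity and to let the switching hyperplanes be arbitrary. Let $\ell_i(z)=c_i^\top z+d_i$, with $c_i\ne0$ and $i\in[\![1,m]\!]$, define distinct hyperplanes. Let $\Sigma$ be the subdivision that they cut out, with any selector. By theorem 2.2, (N) ⇒ (H) holds for all nondegenerate maps (1.3). The converse holds for all of them only in the situation of the linear complementarity problem.

**Proposition 5.1 (independent normals)** *The following conditions are equivalent:*

- (i) (H) ⇔ (N) *for every nondegenerate map* (1.3) *with the given $\ell$,*
- (ii) *the vectors $c_1,\dots,c_m$ are linearly independent.*

*If* (ii) *fails, some homeomorphism of the form* (1.3) *has a strict 2-cycle.*

PROOF. [(ii) ⇒ (i)] In suitable affine coordinates, $\ell_i(z)=z_i$, so the orthants refine $\Sigma$. Selecting at each $z$ an orthant that contains $z$ and lies in $\mathcal C(z)$ does not change the iteration. Proposition 3.3 applies with $p=n$.

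[(i) ⇒ (ii)] We prove the last assertion. Let $c_1,\dots,c_k$ be a minimal dependent subfamily. After multiplying the $\ell_i$ by nonzero scalars, we may assume that $\ell_1+\dots+\ell_k$ is a constant $\sigma\ge0$. Then, in the interior of each cell, at least one of $\ell_1,\dots,\ell_k$ is positive. Moreover $\sigma+k>2$, because $k\ge2$ and the hyperplanes are distinct.

The map $(\ell_1,\dots,\ell_k)$ takes every value whose components add up to $\sigma$. Choose $z$ and $z'$ at which it equals
$$(\sigma+k-1,-1,-1,\dots,-1)\quad\text{and}\quad(-1,\sigma+k-1,-1,\dots,-1),$$
respectively. With $u:=z'-z$, put
$$\kappa:=\frac{\ell_1(z')}{c_1^\top u}-\frac{\ell_2(z)}{c_2^\top u}.$$
Its value is $2/(\sigma+k)<1$. Now perturb $z$ and $z'$ slightly, updating $u$ and $\kappa$, so that they are interior to cells $C$ and $D$ and so that $c_i^\top u\neq0$ for all $i$. The signs of $\ell_1,\dots,\ell_k$ at both points and the inequality $\kappa<1$ are preserved.

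Take a linear form $\varphi$ with $\varphi(u)=1$, and define
$$h(y):=\sum_{i=1}^k\frac{\max(\ell_i(y),0)}{c_i^\top u},\qquad F(y):=y+\big(h(y)-(1+\kappa)\varphi(y)\big)\,u.$$
This map has the form (1.3). On each cell, the derivative of $h$ along $u$ is the number of positive $\ell_i$ with $i\le k$, which is at least one. Hence $F$ maps each line parallel to $u$ into itself, with slopes at least $1-\kappa>0$. It is therefore a homeomorphism.

Finally, the pieces of $h$ on $C$ and $D$ are $\ell_1/(c_1^\top u)$ and $\ell_2/(c_2^\top u)$. So
$$F_C(z')-F_D(z)=u+\big(\kappa-(1+\kappa)\big)u=0,$$
and $z,z'$ form a strict 2-cycle. □

## Conclusion

Among triangulations, the characterization of Ben Gharbia and Gilbert extends to the vertical linear complementarity problem and no further. Among simply switched maps, it requires independent normals. The two halves of the characterization have different ranges. The implication from unique solvability to the absence of 2-cycles is lost as soon as one half-axis of the plane is tilted. The reverse implication holds up to branching number six and fails at seven, although the number of solutions always remains odd. We have not classified general nonsimplicial subdivisions, on which the values of a piecewise affine map cannot be prescribed freely.
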